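\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}{\operatorname{clip}}

\title{Sparse Off-Policy TD-Learning:\\ A Subquadratic Algorithm and a Light Bulb Barrier to Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to learn a sparse value function from i.i.d.\ off-policy transitions. Rewards and the $d$ features are bounded, the value function has $l_1$-bounded weights, and one transition inflates the sampling distribution by at most a factor $C$. Nothing is assumed about the TD matrix. Fix $C$, the discount $\gamma$, the $l_1$ bound and the accuracy. If $\gamma^2C\le1$, mirror-descent TD needs $O(d\log d)$ time. Whenever $\gamma^2C>1$, we prove that learning is at least as hard as the light bulb problem with some constant correlation. Hence near-linear time is possible exactly when $\gamma^2C\le1$, provided that the light bulb problem has no near-linear algorithm at any fixed correlation below one. For statistical query algorithms the threshold is unconditional. We then give an algorithm for all $\gamma$ and $C$ that uses $O(\log d)$ transitions and $O(d^{2\omega/3+\xi})$ time for any $\xi>0$, where $\omega$ is the matrix multiplication exponent. This is $O(d^{1.582})$. A smaller exponent valid for all discounts would improve on the light bulb algorithm of Karppa, Kaski and Kohonen.
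\end{abstract}

\section{Introduction}

Temporal-difference (TD) learning with $d$ linear features costs $O(d)$ operations per transition, but it can diverge when states are sampled off-policy \cite{tvr}. Gradient TD methods remove the divergence at the same cost per step \cite{tdc}. When most features are irrelevant, one also wants the number of transitions to grow only like $\log d$, as it does in sparse regression. Liu, Mahadevan and Liu \cite{rotd} designed RO-TD to combine three properties: off-policy convergence, feature selection and linear cost. This paper asks whether any algorithm can have all three, with a guarantee on the error of the learned value function.

Earlier work leaves this question open. LARS-TD \cite{lars}, Dantzig-LSTD \cite{dantzig}, RO-TD and its saddle-point successors \cite{proxgtd} all work with the TD linear system $A\theta=b$. Off-policy, this system can fail to identify the value function even when the data cover every state. The sharpest analyses therefore assume that $A$ is invertible \cite{perdomo,amortila}. Other results assume more about the features, such as a sparse linear model of the dynamics \cite{hao} or realizability for all policies \cite{zheng}. Tournament methods need only realizability and a coverage condition \cite{bvft,jia}. However, they enumerate the candidate functions, and for an $l_1$ ball this takes time $d^{\,\mathrm{poly}(1/\varepsilon)}$ at accuracy $\varepsilon$. Reweighting the data to stabilize TD was proposed by Kolter \cite{kolter}, who solves a semidefinite program over feature moments. Emphatic TD \cite{etd} and moment matching \cite{qmmr} are other forms of reweighting. We know of no published method that is subquadratic in $d$ under the assumptions used here, and of no published lower bound that excludes linear time.

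In this paper the question is tied to the \emph{light bulb problem}, which asks for one correlated pair hidden among $d$ random bits. We assume i.i.d.\ transitions, bounded rewards and features, a value function with $l_1$-bounded weights, and $\mu P\le C\mu$, where $\mu$ is the sampling distribution and $P$ is the target kernel. For fixed $\gamma$, $C$, $l_1$ bound and accuracy, the results are as follows.
\begin{itemize}
\item If $\gamma^2C\le1$, then $O(d\log d)$ time suffices (Theorem~\ref{thm:easy}). This is essentially the classical stability argument, and we include it to locate the threshold.
\item If $\gamma^2C>1$, the light bulb problem with some constant correlation reduces to learning a $2$-sparse value function (Theorem~\ref{thm:threshold}). Unconditionally, statistical query algorithms with constant tolerance need $\Omega(d^2)$ queries (Theorem~\ref{thm:sq}).
\item For all $\gamma$ and $C$, a new algorithm, BO-TD, learns a sparse approximation from $O(\log d)$ transitions in time $O(d^{2\omega/3+\xi})$, for any $\xi>0$ (Theorem~\ref{thm:main}). The expected return alone takes only $O(d\log d)$ time (Corollary~\ref{cor:return}).
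\item For every $C>1$, the light bulb problem with \emph{any} constant correlation reduces to the learning problem at a suitable discount (Theorem~\ref{thm:allrho}). The light bulb algorithm of \cite{kkk} has the same exponent $2\omega/3$ as BO-TD.
\end{itemize}
Our lower bounds on time are reductions. We do not prove that the light bulb problem is hard.

Section~\ref{sec:rl} defines the learning problem, and Section~\ref{sec:search} gives background on correlation search. Section~\ref{sec:alg} describes BO-TD, which is analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:hard} proves the hardness results.

\section{Reinforcement Learning and Sparse Policy Evaluation}\label{sec:rl}

A target policy induces a Markov reward process on a finite, arbitrarily large state space. It has kernel $P$, mean reward $R$ and discount $\gamma\in(0,1)$. Its value function solves $V=R+\gamma PV$. We write $H=1/(1-\gamma)$.

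As in \cite{tdc,rotd}, the data are i.i.d.\ transitions $(s,r,s')$ with $s\sim\mu$, $s'\sim P(\cdot|s)$ and $\E[r|s]=R(s)$. The learner sees $(\phi(s),r,\phi(s'))$, where $\phi$ is a vector of $d\ge2$ features. The TD system is given by $A=\E[\phi(s)(\phi(s)-\gamma\phi(s'))^T]$ and $b=\E[r\phi(s)]$.

We write $\Phi\theta$ for the function $\phi(\cdot)^T\theta$. For a signed measure $q$, $q(f)$ is the integral of $f$. For a distribution $q$, $\|f\|_q^2=q(f^2)$. Finally, $\langle f,g\rangle=\mu(fg)$, and $\clip_a$ truncates a function pointwise to $[-a,a]$.

\medskip\noindent\textbf{Assumption 1 (Boundedness).} $|r|\le1$ and $\|\phi(s)\|_\infty\le1$.

\noindent\textbf{Assumption 2 (Realizability).} There is $\theta^*$ with $\|\theta^*\|_1\le B$ and $\|V-\Phi\theta^*\|_\infty\le\zeta$, where $B\ge1$. Unless stated otherwise, $\zeta=0$.

\noindent\textbf{Assumption 3 (Coverage).} $\mu P\le C\mu$.

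\medskip
The case $C=1$ is on-policy sampling. If $\mu$ is stationary for a behavior policy, Assumption 3 holds with $C$ equal to the largest importance ratio. The support of $\mu$ is closed under $P$, so we discard all other states.

Given $\gamma,C,B$ and $\varepsilon\in(0,1/2]$, the \emph{sparse evaluation problem} is to output $\hat\theta$ such that $\|\Phi\hat\theta-V\|_\mu\le\varepsilon$ with probability at least $2/3$. This includes feature selection. Indeed, if $\E[\phi\phi^T]\succeq\lambda I$, then $\|\hat\theta-\theta^*\|_2\le\varepsilon/\sqrt\lambda$. Thresholding then recovers the support whenever all nonzero weights exceed $2\varepsilon/\sqrt\lambda$ in magnitude.

Time counts operations on real numbers, including random draws. Reading a transition costs $\Theta(d)$.

\section{Correlation Search and the Light Bulb Problem}\label{sec:search}

In the light bulb problem \cite{lvaliant} with correlation $\rho$, an oracle returns independent samples $(x,y)\in\{\pm1\}^m\times\{\pm1\}^m$. Their density relative to the uniform law is $1+\rho x_iy_j$. The task is to find the hidden pair $(i,j)$ with probability $2/3$. Each sample costs $\Theta(m)$ time.

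Exhaustive search has exponent $2$. Hashing achieves $2/(1+\rho)$ \cite{dubiner}. G.~Valiant \cite{gvaliant} obtained an exponent below $2$ that does not depend on $\rho$, and Karppa, Kaski and Kohonen \cite{kkk} lowered it to $2\omega/3$; see also \cite{alman}. Since $\omega<2.372$ \cite{omega}, this is below $1.582$. We call the following unproved statement the \emph{light bulb hypothesis}: for no fixed $\rho\in(0,1)$ can the problem be solved in time $m^{1+o(1)}$.

Our algorithm uses a worst-case relative of this problem. The input consists of vectors $a_1,\dots,a_d,b_1,\dots,b_d\in[-1,1]^n$, with correlations $\Gamma_{ij}=a_i^Tb_j/n$. For $\tau\le\rho$, a \emph{$(\rho,\tau)$-search} returns either ``none'' or a pair with $|\Gamma_{ij}|\ge\tau$. It fails if it returns ``none'' although $\max|\Gamma_{ij}|\ge\rho$.

The next lemma is the method of \cite{gvaliant,kkk}. We give a proof because we need it without any bound on the number of correlated pairs.

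\begin{lemma}\label{lem:search}
Fix $\xi\in(0,1)$ and let $\kappa=1+\lceil1/\xi\rceil$. For $\rho\le1/2$ and $\delta\le1/2$, a $(\rho,\rho^\kappa)$-search with failure probability $\delta$ takes time $O\big((d^{2\omega/3+3\xi}\rho^{-4}+dn)\log(1/\delta)\big)$.
\end{lemma}

\begin{proof}
We may assume that $d$ is large. Let $\tau=\rho^\kappa$ and $w=\lceil d^{1/3}\rceil$. Let $p$ be the least integer for which $\vartheta:=\rho^{2p}\le d^{-\xi}$. Then $\vartheta\ge\rho^2d^{-\xi}$ and $\tau^{2p}\le\vartheta/d$.

For $I\in[n]^p$, let $a_i(I)$ be the product of the $p$ entries of $a_i$ indexed by $I$, and define $b_j(I)$ likewise. For uniform $I$ we have $\E[a_i(I)b_j(I)]=\Gamma_{ij}^p$. Draw independent uniform $I_1,\dots,I_k,I'_1,\dots,I'_k$, where $k=\lceil c_1w\log^2d/\vartheta\rceil$ and $c_1$ is a large constant. Put
\[
\tilde\Gamma_{ij}=\Big(\frac1k\sum_la_i(I_l)b_j(I_l)\Big)\Big(\frac1k\sum_{l'}a_i(I'_{l'})b_j(I'_{l'})\Big).
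\]
By Hoeffding's inequality, with probability $1-1/d$ all these factors are within $e$ of $\Gamma_{ij}^p$, where $e^2=O(\vartheta/(c_1w\log d))$. On this event, $|\Gamma_{ij}|\ge\rho$ implies $|\tilde\Gamma_{ij}|\ge\vartheta/4$. Also, $|\Gamma_{ij}|<\tau$ implies $|\tilde\Gamma_{ij}|\le\Delta:=2\vartheta/d+2e^2$.

Split $[d]$ into $O(w^2)$ buckets of size at most $w$. Draw independent signs $\epsilon_i,\epsilon'_j$, and for buckets $U,W$ let
\[
S_{UW}=\sum_{i\in U,\,j\in W}\epsilon_i\epsilon'_j\tilde\Gamma_{ij}.
\]
Apply Hoeffding's inequality first in $\epsilon'$ and then in $\epsilon$. With probability $1-1/d$, every bucket pair in which all $|\Gamma_{ij}|<\tau$ satisfies $|S_{UW}|=O(w\Delta\log d)<\vartheta/4$.

Now suppose that $|\Gamma_{ij}|\ge\rho$, with $i\in U$ and $j\in W$. The average of $\epsilon_i\epsilon_j'S_{UW}$ over the four values of $(\epsilon_i,\epsilon'_j)$ is $\tilde\Gamma_{ij}$. So $|S_{UW}|\ge\vartheta/4$ with probability at least $1/4$. Checking all pairs in the bucket pair with the largest $|S_{UW}|$ therefore succeeds with probability at least $1/5$. This check costs $O(w^2n)$. We repeat the whole procedure $O(\log(1/\delta))$ times.

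It remains to compute all the $S_{UW}$. For a bucket $U$, the array $\big(\sum_{i\in U}\epsilon_ia_i(I_l)a_i(I'_{l'})\big)_{l,l'}$ is the product of a $k\times w$ matrix and a $w\times k$ matrix. The arrays for all buckets, on both sides, cost $(k/w)^2w^{2+\omega+o(1)}$. The $S_{UW}$ are the inner products of these arrays, divided by $k^2$. They form one $O(w^2)\times k^2\times O(w^2)$ matrix product, which costs $(k/w)^2w^{2\omega+o(1)}$. Forming the entries $a_i(I_l)$ and their counterparts costs $O(dkp)$. The bound follows from $\omega\ge2$ and $k/w=O(d^\xi\rho^{-2}\log^2d)$.
\end{proof}

\section{Balanced Off-Policy TD-Learning}\label{sec:alg}

BO-TD has two stages. The first ignores rewards and learns a rule for discarding transitions, chosen so that TD is stable on those that remain. The second runs $l_1$-constrained TD on the remaining transitions.

\subsection{The Balancing Objective}

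Let $\nu\le C\mu$ be a distribution from which we can sample. Except in Corollary~\ref{cor:return}, $\nu=\mu$. The \emph{imbalance} of a distribution $q$ is the signed measure
\[
Z_q=(1-\gamma)\nu+\gamma qP-q .
\]
It vanishes when $q$ is the discounted occupancy measure started from $\nu$. We ask only that $Z_q$ nearly annihilate a dictionary $\Psi$ of functions with values in $[-1,1]$. The dictionary $\Psi=\{\phi_i\phi_j\}_{i,j\le d}$ is enough for the stability of TD. This is a variant of the moment condition in \cite{kolter}. There are $d^2$ constraints, and the difficulty is to satisfy them without listing them.

\subsection{BO-TD Algorithm Design}

Fix $\eta\in(0,1)$ and set
\[
M=\lceil2C\rceil,\quad K_0=\lceil C\log(2/\eta)\rceil,\quad L=\Big\lceil\frac{\log(2/\eta)}{\log(1/\gamma)}\Big\rceil,\quad\Lambda=K_0M^L .
\]
Then $\Lambda\le K_0M(2/\eta)^{H\log M}$. Let $K$ equal $K_0M^l$ with probability $(1-\gamma)\gamma^l$ for $0\le l<L$, and let $K=1$ with the remaining probability $\gamma^L$.

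For a score $f$ with values in $[-1,1]$, the \emph{selection rule} draws $K$, reads $K$ fresh transitions, and keeps the first one that maximizes $f(s)$. Let $q_f$ be the law of the kept state. The choice depends only on the starting states, so the conditional law of $(r,s')$ given $s$ is unchanged.

Let $z_f$ be the density of $Z_{q_f}$ with respect to $\mu$. Each of $\nu$, $q_f$ and $q_fP$ is at most $\Lambda\mu$. Hence $|z_f|\le\Lambda$.

We cannot evaluate $z_f$, but we can test it against an explicit function $g$ with $|g|\le\Lambda$. A \emph{signed state} $(\tilde s,\sigma)$ for $(f,g)$ is drawn in one of three equally likely ways:
\begin{itemize}
\item $\tilde s\sim(1-\gamma)\nu+\gamma q_fP$ and $\sigma=1/\Lambda$;
\item $\tilde s\sim q_f$ and $\sigma=-1/\Lambda$;
\item $\tilde s\sim\mu$ and $\sigma=-g(\tilde s)/\Lambda$.
\end{itemize}
Then $|\sigma|\le1$, and for every $\psi$,
\begin{equation}\label{eq:signed}
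\E[\sigma\psi(\tilde s)]=\langle z_f-g,\psi\rangle/(3\Lambda).
\end{equation}
Given $n$ signed states, let $\Gamma(\psi)=\frac1n\sum_k\sigma_k\psi(\tilde s_k)$. The number $\Gamma(\phi_i\phi_j)$ is the correlation of the vectors $(\sigma_k\phi_i(\tilde s_k))_k$ and $(\phi_j(\tilde s_k))_k$. Finding a product with large $|\Gamma|$ is therefore a correlation search.

\begin{algorithm}[h]
\caption{Balancing}\label{alg:bal}
Let $\rho=\eta/(3\Lambda)$, and let $\tau\le\rho$ be the lower threshold of the search routine. Let $T=\lceil\Lambda^2/\eta^2\rceil$, $\alpha=1/(\Lambda\sqrt T)$, $n=\Theta(\tau^{-2}\log(dT/\tau))$ and $f_1=0$.
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Set $g\leftarrow0$.
\FOR{at most $\lfloor\tau^{-2}\rfloor+1$ rounds}
\STATE Draw $n$ fresh signed states for $(f_t,g)$.
\STATE Look for $\psi$ with $|\Gamma(\psi)|\ge\tau$: test $f_t$ directly, and $\Psi$ by a $(\rho,\tau)$-search.
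\STATE If none is found, leave the inner loop.
\STATE Set $g\leftarrow\clip_\Lambda\big(g+\Lambda\tau\operatorname{sign}(\Gamma(\psi))\,\psi\big)$.
\ENDFOR
\STATE Set $g_t\leftarrow g$ and $f_{t+1}\leftarrow\clip_1(f_t+\alpha g_t)$.
\ENDFOR
\STATE Return $q=\frac1T\sum_tq_{f_t}$, represented by $f_1,\dots,f_T$.
\end{algorithmic}
\end{algorithm}

Functions are stored as lists of updates. Given $\phi(s)$, any of them can be evaluated in $O(T/\tau^2)$ operations.

The outer loop is online gradient ascent \cite{zinkevich}, used as in Blackwell approachability \cite{blackwell}. The inner loop is the boosting construction of \cite{ttv}. Running online learning on top of an approximate oracle is in the spirit of \cite{kkl}. The benefit here is that a very weak search suffices: the gap between $\rho$ and $\tau$ affects the number of rounds, but not the final accuracy.

The second stage is mirror-descent TD, as in \cite{mirror}, followed by Maurey's sparsification \cite{pisier}.

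\begin{algorithm}[h]
\caption{Sparse TD on transitions with $s\sim q$}\label{alg:td}
Let $p_1$ be uniform on the $2d$ vectors $v\in\{\pm Be_j\}$, and let $\beta=\sqrt{2\log(2d)/N}/(3B^2)$.
\begin{algorithmic}[1]
\FOR{$t=1,\dots,N$}
\STATE Set $\theta_t=\sum_vp_t(v)v$, and draw $(s_t,r_t,s'_t)$ with $s_t\sim q$.
\STATE Set $\delta_t=r_t+\gamma\phi(s'_t)^T\theta_t-\phi(s_t)^T\theta_t$.
\STATE Set $p_{t+1}(v)\propto p_t(v)\exp(\beta\delta_t\phi(s_t)^Tv)$.
\ENDFOR
\STATE Return the mean $\hat\theta$ of $\lceil40B^2/\varepsilon^2\rceil$ independent draws from $\frac1N\sum_tp_t$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis of BO-TD}\label{sec:analysis}

Assumptions 1--3 hold throughout this section.

\subsection{Stable Distributions}

Call $q$ \emph{$(c,\eta')$-stable}, for $c>0$, if every $f=\Phi u$ satisfies
\[
\E_{s\sim q}\big[f(s)(f(s)-\gamma f(s'))\big]\ge c\big(\|f\|_q^2+\|f\|_\mu^2\big)-\eta'\|u\|_1^2 .
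\]

\begin{lemma}\label{lem:td}
Let $\zeta\ge0$, and let $q$ be $(c,c\varepsilon^2/(32B^2))$-stable. With $N=O(B^4c^{-2}\varepsilon^{-4}\log d)$, Algorithm~\ref{alg:td} achieves $\|\Phi\hat\theta-V\|_\mu\le\varepsilon+(1+1/c)\zeta$ with probability at least $4/5$.
\end{lemma}

\begin{proof}
Let $F_t=\Phi(\theta_t-\theta^*)$. Since $|\delta_t|\le3B$, the regret bound for exponential weights \cite{cbl} gives
\[
\sum_t-\delta_tF_t(s_t)\le3B^2\sqrt{2N\log(2d)} .
\]
Given $s$, the TD error of $\theta^*$ has mean $((\gamma P-I)(\Phi\theta^*-V))(s)$, which is at most $2\zeta$ in magnitude. Also $\|\theta_t-\theta^*\|_1\le2B$. So stability gives
\begin{align*}
\E[-\delta_tF_t(s_t)\mid\text{past}]&\ge c\|F_t\|_q^2+c\|F_t\|_\mu^2-c\varepsilon^2/8-2\zeta\|F_t\|_q\\
&\ge c\|F_t\|_\mu^2-c\varepsilon^2/8-\zeta^2/c .
\end{align*}
Each term $\delta_tF_t(s_t)$ is at most $6B^2$ in magnitude. By Azuma's inequality and the choice of $N$, with probability $9/10$ we have $\frac1N\sum_t\|F_t\|_\mu^2\le\varepsilon^2/4+\zeta^2/c^2$. The average $\bar\theta$ of the $\theta_t$ then satisfies $\|\Phi(\bar\theta-\theta^*)\|_\mu\le\varepsilon/2+\zeta/c$.

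Finally, $\hat\theta$ is a mean of independent vectors with expectation $\bar\theta$, so $\E\|\Phi(\hat\theta-\bar\theta)\|_\mu^2\le\varepsilon^2/40$. By Markov's inequality this norm is at most $\varepsilon/2$ with probability $9/10$.
\end{proof}

\begin{theorem}\label{thm:easy}
Let $\gamma^2C\le1$ and $J=\lceil H\log(12B/\varepsilon)\rceil$. Algorithm~\ref{alg:td} with $q=\mu$ solves the sparse evaluation problem from $O((JB/\varepsilon)^4\log d)$ transitions, with $O(d)$ operations per transition.
\end{theorem}

\begin{proof}
Let $f=\Phi u$. We have $\gamma^2\|f\|_{\mu P}^2\le\|f\|_\mu^2$, so $\gamma P$ is nonexpansive in $L^2(\mu)$. By Jensen's inequality,
\begin{align*}
\E[f(s)(f(s)-\gamma f(s'))]&=\tfrac12\E(f(s)-\gamma f(s'))^2+\tfrac12\big(\|f\|_\mu^2-\gamma^2\|f\|^2_{\mu P}\big)\\
&\ge\tfrac12\|(I-\gamma P)f\|_\mu^2 .
\end{align*}
The identity $f=\sum_{t<J}(\gamma P)^t(I-\gamma P)f+(\gamma P)^Jf$ gives
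\[
\|f\|_\mu^2\le2J^2\|(I-\gamma P)f\|_\mu^2+2\gamma^{2J}\|u\|_1^2 .
\]
Thus $\mu$ is $(c,4c\gamma^{2J})$-stable with $c=1/(8J^2)$. Since $\gamma^J\le\varepsilon/(12B)$, Lemma~\ref{lem:td} applies.
\end{proof}

\subsection{Selection and Balancing}

The next lemma says that selecting by a score removes any excess imbalance in the direction of that score. The rule needs no knowledge of $P$ to achieve this.

\begin{lemma}\label{lem:select}
Every $f$ with values in $[-1,1]$ satisfies $\langle z_f,f\rangle\le2\eta$.
\end{lemma}

\begin{proof}
Let $h_k(u)=1-(1-u)^k$ and $h=\E h_K$. These functions are concave and increasing on $[0,1]$. The kept state can lie in a set $E$ only if one of the $K$ states does. So $q_f(E)\le h(\mu(E))$, with equality when $E=\{f>t\}$. For any $g$ with values in $[0,1]$, Jensen's inequality now gives
\[
q_f(g)=\int_0^1q_f(g>t)\,dt\le\int_0^1h(\mu(g>t))\,dt\le h(\mu(g)).
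\]
Fix $E=\{f>t\}$, and let $u=\mu(E)$ and $\bar u=\min(1,Cu)$. Taking $g=P(E|\cdot)$ gives $q_fP(E)\le h(\bar u)$. Also $\nu(E)\le\bar u$. We claim that
\begin{equation}\label{eq:two}
\bar u\le h_{K_0}(u)+\eta/2,\qquad h_k(\bar u)\le h_{Mk}(u)+\eta/2\quad\text{for }k\ge K_0.
\end{equation}
The first inequality follows from concavity and $h_{K_0}(1/C)\ge1-\eta/2$. For the second, if $Cu\le1/2$ then $1-Cu\ge e^{-2Cu}\ge(1-u)^M$. If $Cu>1/2$, then $(1-u)^{Mk}\le e^{-k}\le\eta/2$.

In $h(\bar u)$, apply \eqref{eq:two} to the levels $l\le L-2$. The other terms have total probability $\gamma^{L-1}$, and we bound each of them by $1$. This yields
\[
(1-\gamma)\bar u+\gamma h(\bar u)\le\sum_{l=0}^{L-1}(1-\gamma)\gamma^lh_{K_0M^l}(u)+\frac\eta2+\gamma^L\le h(u)+\eta .
\]
Since $q_f(E)=h(u)$, we obtain $Z_{q_f}(f>t)\le\eta$. The measure $Z_{q_f}$ has total mass zero, so integrating over $t\in[-1,1]$ proves the lemma.
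\end{proof}

\begin{lemma}\label{lem:balance}
Let $|\Psi|\le d^2$, and let each search fail with probability at most $\tau^2/(40T)$. With probability at least $9/10$, Algorithm~\ref{alg:bal} returns $q$ such that $|Z_q(\psi)|\le7\eta$ for all $\psi\in\Psi$.
\end{lemma}

\begin{proof}
There are at most $2T/\tau^2$ rounds, and each uses fresh data. By Hoeffding's inequality and a union bound, the following event has probability at least $9/10$: no search fails, and in every round $\Gamma(\psi)$ is within $\tau/2$ of \eqref{eq:signed} for all $\psi\in\Psi\cup\{f_t\}$. We work on this event and write $z_t=z_{f_t}$.

Consider an update in the inner loop, and absorb the sign into $\psi$. Then $\langle z_t-g,\psi\rangle\ge3\Lambda\tau/2\ge\Lambda\tau$. Adding $\Lambda\tau\psi$ to $g$ therefore lowers $\|z_t-g\|_\mu^2$ by at least $\Lambda^2\tau^2$. Clipping does not raise this norm, because $|z_t|\le\Lambda$. The squared norm starts at no more than $\Lambda^2$, so there are at most $\tau^{-2}$ updates. Hence the inner loop ends with a round in which nothing is found, and
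\begin{equation}\label{eq:approx}
|\langle z_t-g_t,\psi\rangle|\le3\Lambda(\rho+\tau/2)\le2\eta\qquad\text{for all }\psi\in\Psi\cup\{f_t\}.
\end{equation}

Now fix $\psi\in\pm\Psi$. Since $|\psi|\le1$ and $|g_t|\le\Lambda$,
\[
\|f_{t+1}-\psi\|_\mu^2\le\|f_t-\psi\|_\mu^2-2\alpha\langle g_t,\psi-f_t\rangle+\alpha^2\Lambda^2 .
\]
Summing over $t$ gives $\frac1T\sum_t\langle g_t,\psi-f_t\rangle\le\Lambda/\sqrt T\le\eta$. Using \eqref{eq:approx} twice and then Lemma~\ref{lem:select},
\[
Z_q(\psi)=\frac1T\sum_t\langle z_t,\psi\rangle\le5\eta+\frac1T\sum_t\langle z_t,f_t\rangle\le7\eta .\qedhere
\]
\end{proof}

\subsection{The Main Guarantee}

\begin{theorem}\label{thm:main}
Fix any $\gamma\in(0,1)$, $C\ge1$ and $\xi>0$, and allow $\zeta\ge0$. With probability at least $2/3$, BO-TD returns $\hat\theta$ with at most $\lceil40B^2/\varepsilon^2\rceil$ nonzero entries and
\[
\|\Phi\hat\theta-V\|_\mu\le\varepsilon+(1+2H)\zeta .
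\]
It uses $(B/\varepsilon)^{O(1)}\log d$ transitions and $(B/\varepsilon)^{O(1)}d^{2\omega/3+\xi}$ time. The constants, including the degrees of the polynomials, depend only on $\gamma$, $C$ and $\xi$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:bal} with $\nu=\mu$, $\Psi=\{\phi_i\phi_j\}$ and $\eta=(1-\gamma)\varepsilon^2/(256B^2)$. For the search, use Lemma~\ref{lem:search} with parameter $\min(\xi,1)/4$.

Let $f=\Phi u$. Then $f^2=\sum_{i,j}u_iu_j\phi_i\phi_j$, so Lemma~\ref{lem:balance} gives
\[
(1-\gamma)\|f\|_\mu^2+\gamma\|f\|_{qP}^2\le\|f\|_q^2+7\eta\|u\|_1^2 .
\]
Combining this with $2f(s)f(s')\le f(s)^2+f(s')^2$, we get
\[
\E_{s\sim q}[f(s)(f(s)-\gamma f(s'))]\ge\frac{1-\gamma}2\big(\|f\|_q^2+\|f\|_\mu^2\big)-4\eta\|u\|_1^2 .
\]
So Lemma~\ref{lem:td} applies with $c=(1-\gamma)/2$. The total failure probability is at most $3/10$.

The quantities $\Lambda$, $T$, $1/\rho$ and $1/\tau$ are polynomial in $B/\varepsilon$. The sample sizes $n$ and $N$ are $\log d$ times such polynomials. A signed state, or a draw from $q$, uses at most $\Lambda$ transitions, and each of them is processed in time $O(d+T/\tau^2)$. The only other cost is that of at most $2T/\tau^2$ searches.
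\end{proof}

The proof uses the search only as a black box. Suppose that for every constant $\rho$ there is a constant $\tau>0$ for which $(\rho,\tau)$-search takes time $d^a\,\mathrm{poly}(n)$. Then sparse evaluation with fixed parameters takes time $d^{a+o(1)}$. Moreover, the first stage ignores rewards, so its output can be reused for further reward functions that satisfy the assumptions, at cost $(B/\varepsilon)^{O(1)}d\log d$ each.

Estimating a single return needs no search over pairs.

\begin{corollary}\label{cor:return}
Fix $\gamma$ and $C$. Given samples from $\nu\le C\mu$, the return $\nu(V)$ can be estimated within $\varepsilon$, with probability $2/3$, in time $(B/\varepsilon)^{O(1)}d\log d$.
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:bal} with $\Psi=\{\phi_j\}$, $\eta=\varepsilon/(14HB)$ and $\tau=\rho$, searching by a linear scan. Since $R=V-\gamma PV$, we have $q(R)=(1-\gamma)\nu(V)-Z_q(V)$. Lemma~\ref{lem:balance} gives $|Z_q(V)|\le7\eta B$. Return $H$ times the mean reward of $O(H^2/\varepsilon^2)$ transitions drawn from $q$.
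\end{proof}

\section{Hardness Results}\label{sec:hard}

In both constructions below, a state is a pair of tables $(X_k)_{k\le m}$ and $(Y_k)_{k\le m}$. There is one feature per entry, so $d=2m$. The value function depends only on the hidden entries $X_i$ and $Y_j$. The reduction must generate transitions without knowing $i$ or $j$.

\subsection{The Threshold $\gamma^2C=1$}

We first show that strongly correlated bits can plant any positive joint law exactly.

\begin{lemma}\label{lem:plant}
Let $Q$ be a strictly positive law on a finite set $\mathcal U\times\mathcal W$. There is a constant $N_0$ such that the following holds for all $\rho<1$ close enough to $1$. From $N_0$ light bulb samples one can generate, in $O(m)$ time, tables $(U_k)$ and $(W_k)$ with $(U_i,W_j)\sim Q$. This pair and all the other entries are mutually independent, and each other entry follows the corresponding marginal of $Q$.
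\end{lemma}

\begin{proof}
Let $\Pi$ be the polytope of laws with the same marginals as $Q$. By positivity, $Q$ is in the relative interior of a simplex in $\Pi$ of dimension $\dim\Pi$. Call its vertices $Q_l$.

Fix $l$, and divide $[0,1]$ into intervals of lengths $Q_l(u,w)$, labeled by $(u,w)$. For each $k$, form a uniform point of $[0,1]$ whose first $N_0$ binary digits come from the $N_0$ oracle bits $x_k$ and whose remaining digits are fresh. Let $U_k$ be the first label of the interval containing this point. Define $W_k$ in the same way from the bits $y_k$ and the second label.

All marginals are exact, and the required independence holds. So the law $\tilde Q_l$ of $(U_i,W_j)$ lies in $\Pi$. The two hidden points fall in the same interval unless their first $N_0$ digits differ or their common dyadic cell contains an endpoint. Thus $\tilde Q_l$ is within total variation distance $N_0(1-\rho)/2+|\mathcal U||\mathcal W|2^{-N_0}$ of $Q_l$.

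Take $N_0$ large, and then $\rho$ close to $1$. Then $Q$ is still a convex combination of the $\tilde Q_l$. Draw $l$ with these weights and run the corresponding procedure. The law of the other entries does not depend on $l$, so independence is preserved.
\end{proof}

Next we build the dynamics of the hidden pair. Let $Q$ be a measure on quadruples $(a,b,a',b')\in\{0,\dots,D\}^4$, read as moves from $(a,b)$ to $(a',b')$. Let $\pi$ and $\pi'$ be its marginals on $(a,b)$ and $(a',b')$. Define
\[
F(a,b)=\sum_{a',b'}Q(a,b,a',b')\big[(a-b)-\gamma(a'-b')\big].
\]
This is the Bellman residual of the function $a-b$, weighted by $\pi$. The \emph{mirror image} of $(a,b,a',b')$ is $(b,a,b',a')$.

\begin{lemma}\label{lem:gadget}
If $\gamma^2C>1$, there are $D$ and a strictly positive, mirror-symmetric law $Q$ such that:
\begin{enumerate}
\item[(i)] $\pi'\le C\pi$;
\item[(ii)] $a$ and $a'$ have the same law;
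\item[(iii)] all row sums and column sums of $F$ vanish.
\end{enumerate}
\end{lemma}

\begin{proof}
We build a mirror-symmetric measure and normalize it at the end. Symmetry makes $F$ antisymmetric. For $0\le z<D$, define the flow across the cut at $z$ by
\[
F_z=\sum_{a>z\ge b}F(a,b)=\sum_{a>z}\sum_bF(a,b).
\]
Condition (iii) holds if every $F_z$ is zero.

\emph{Step 1: negative flow.} Choose integers $\beta_1,\beta_2\ge1$ such that $\beta=\beta_1/\beta_2$ satisfies $1/\gamma<\beta<\sqrt C$. Choose an integer $G>1/(\gamma\beta-1)$. Put $D=(\beta_1\beta_2)^G$, and $\ell_l=\beta_1^{G-l}\beta_2^l$ for $0\le l\le G$.

The pairs of level $l$ are $((t+1)\ell_l,\,t\ell_l)$ for $0\le t<D/\ell_l$. Give each of them mass $C^l\ell_l$, so that level $l$ has total mass $C^lD$. A pair of level $l\ge1$ moves to a uniformly random pair of level $l-1$. A pair of level $0$ moves to $(0,0)$. Add the mirror images of all these moves.

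Each pair of level $l<G$ receives exactly $C$ times its own mass. So (i) holds off the diagonal. Each cut is crossed by exactly one pair of each level, and $C^l\ell_l^2=(C/\beta^2)^l\ell_0^2\ge\ell_0^2$. Hence
\[
F_z=\ell_0^2-(\gamma\beta-1)\sum_{l=1}^GC^l\ell_l^2\le\ell_0^2\big(1-G(\gamma\beta-1)\big)<0 .
\]

\emph{Step 2: positivity.} Add a small positive constant to every entry of $Q$. All flows stay negative. Both $\pi$ and $\pi'$ increase by the same constant, so (i) still holds off the diagonal.

\emph{Step 3: zero flow.} For each $z$, add mass $-F_z$ to $(z+1,z,0,0)$ and to its mirror image. This cancels the flow at $z$ and changes no other flow. It adds nothing to $\pi'$ off the diagonal.

\emph{Step 4: the diagonal.} Let $e(\cdot)$ be the marginal of $a'$ minus the marginal of $a$. It sums to zero. For a large constant $t_0$, add mass $t_0+e(a)/(D+1)$ to every entry $(a,a,a',a')$. This establishes (ii) and leaves $F$ unchanged. As $t_0\to\infty$, $\pi'(a,a)/\pi(a,a)\to1<C$. So (i) also holds on the diagonal when $t_0$ is large.
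\end{proof}

\begin{theorem}\label{thm:threshold}
Let $\gamma^2C>1$. There are constants $\rho\in(0,1)$ and $\varepsilon>0$ with the following property. If sparse evaluation with parameters $(\gamma,C,B=2,\varepsilon)$ can be solved in time $t(d)$, then the light bulb problem with correlation $\rho$ can be solved in time $O(t(2m)+m)$.

This holds even if the learner need only handle instances in which $\theta^*$ is $2$-sparse and the eigenvalues of $\E[\phi\phi^T]$ lie between two positive constants.
\end{theorem}

\begin{proof}
Take $Q$ from Lemma~\ref{lem:gadget}. For $r=\pm1$, define
\[
Q_r(a,b,a',b')=Q(a,b,a',b')+r\lambda F(a,b)/(D+1)^2,
\]
where $\lambda\in(0,1/D]$ is small enough that both are strictly positive. By (iii), each $Q_r$ has the same marginals as $Q$ on $(a,a')$ and on $(b,b')$.

To generate a transition, draw a fair sign $r$ as the reward. Apply Lemma~\ref{lem:plant} to $Q_r$, with $U_k=(X_k,X'_k)$ and $W_k=(Y_k,Y'_k)$. Set $s=(X,Y)$ and $s'=(X',Y')$. This takes $O(m)$ time. The joint law of $(s,r,s')$ defines $\mu$, $P$ and $R$.

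The hidden quadruple $(X_i,Y_j,X'_i,Y'_j)$ has law $Q$. All other entries are independent of the quadruple and of $r$ jointly. By (ii) and symmetry, their law is the same in $s'$ as in $s$. So (i) gives $\mu P\le C\mu$. Let $v(s)=X_i-Y_j$. Then
\[
R(s)=\E[r|s]=\lambda F(X_i,Y_j)/\pi(X_i,Y_j)=\lambda(v-\gamma Pv)(s),
\]
and therefore $V=\lambda v$.

Use the features $(X_k-\bar a)/D$ and $(Y_k-\bar a)/D$, where $\bar a$ is the common mean of all entries. Then $\theta^*$ has two nonzero entries, $\pm\lambda D$, and $\|\theta^*\|_1\le2$. The feature covariance is diagonal apart from one $2\times2$ block. It is positive definite because $\pi$ has full support, and its eigenvalues do not depend on $m$.

For a small constant $\varepsilon$, every $\varepsilon$-accurate output thus satisfies $\|\hat\theta-\theta^*\|_\infty<\lambda D/2$. Such an output reveals $i$ and $j$.
\end{proof}

On these instances $b=\E[r\phi]=0$ and $A\theta^*=0$. The regularized objective of RO-TD is minimized at zero, although $V\ne0$. Theorem~\ref{thm:main} applies to the same instances and recovers $\theta^*$.

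Theorems~\ref{thm:easy} and~\ref{thm:threshold} together give the dichotomy.

\begin{corollary}
Assume the light bulb hypothesis, and fix $\gamma$ and $C$. Sparse evaluation can be solved in time $d^{1+o(1)}$ for all fixed $B$ and $\varepsilon$ if and only if $\gamma^2C\le1$.
\end{corollary}

\subsection{An Unconditional Bound for Statistical Queries}

A statistical query algorithm \cite{kearns} submits $[-1,1]$-valued functions of a transition. It receives their expectations up to an adversarial error $\tau_0$, called the tolerance. This models first-order methods that are robust to small errors in their averaged updates.

\begin{theorem}\label{thm:sq}
Fix $\gamma$ and $C$. If $\gamma^2C\le1$, then for all fixed $B$ and $\varepsilon$, sparse evaluation can be solved with $O(d\log d)$ queries of constant tolerance. If $\gamma^2C>1$, then for $B=2$ and some constant $\varepsilon$, it requires $\Omega(\tau_0^2d^2)$ queries of tolerance $\tau_0$.
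\end{theorem}

\begin{proof}
For the upper bound, replace each coordinate of $\delta_t\phi(s_t)/(3B)$ in Algorithm~\ref{alg:td} by a query answer, truncated to $[-1,1]$. In the proof of Lemma~\ref{lem:td}, an error of $6B^2\tau_0$ per step takes the place of the Azuma term. A small constant $\tau_0$ therefore suffices in Theorem~\ref{thm:easy}.

For the lower bound we apply the orthogonality argument of \cite{bfj} to the instances of Theorem~\ref{thm:threshold}. After averaging over the coins of the reduction, a query becomes a function $g$ of $N_0$ light bulb samples, with $|g|\le1$. Relative to the uniform law, these samples have density $1+D_{ij}$, where
\[
D_{ij}=\prod_{l\le N_0}(1+\rho x_i^ly_j^l)-1 .
\]
Different pairs $(i,j)$ involve disjoint sets of Fourier characters. So the $D_{ij}$ are orthogonal, and each has squared norm at most $2^{N_0}$. By Bessel's inequality, the mean of $g$ under the uniform law is a legal answer for all but $2^{N_0}/\tau_0^2$ pairs.

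Let the oracle give this answer whenever it is legal, and fix the learner's coins. If the learner makes $n$ queries, then all but $n2^{N_0}/\tau_0^2$ pairs lead to the same output. That output is accurate for at most one pair. For a uniformly random pair, the success probability is thus at most $(n2^{N_0}/\tau_0^2+1)/m^2$.
\end{proof}

At constant tolerance, a method in this model that computes $O(d)$ averages per iteration needs $\Omega(d)$ iterations above the threshold. At or below it, $O(\log d)$ iterations suffice. BO-TD avoids the quadratic cost because it searches one small sample implicitly, without computing all $d^2$ averages.

\subsection{Arbitrarily Weak Correlations}

Theorem~\ref{thm:threshold} uses $\rho$ close to $1$, where hashing is effective. To compare exponents, we need a reduction that works for every $\rho$.

\begin{theorem}\label{thm:allrho}
For every $C>1$ and $\rho\in(0,1)$ there is $\gamma<1$ with the following property. If sparse evaluation with parameters $(\gamma,C,B=2,\varepsilon=1/4)$ can be solved in time $t(d)$, then the light bulb problem with correlation $\rho$ can be solved in time $O(t(2m)+m)$.

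This holds even for instances with $2$-sparse $\theta^*$ and $\E[\phi\phi^T]=I/2$.
\end{theorem}

\begin{proof}
Choose an angle $\alpha=2\pi/M_0$, with $M_0\ge3$ an integer, such that $\tan(\alpha/2)<\rho/2$. The table entries are multiples of $\alpha$ modulo $2\pi$, and $\mu$ is uniform. The features are $\cos X_k$ and $\cos Y_k$, so $\E[\phi\phi^T]=I/2$.

Let $\bar w=\E|\sin X_k|$, which is at least $\E\sin^2X_k=1/2$, and let $w(\cdot)=|\sin(\cdot)|-\bar w$. Put
\[
p=\min\{1/4,(C-1)/2\},\qquad\gamma^{-1}=1+p(\rho\bar w\sin\alpha+\cos\alpha-1).
\]
The choice of $\alpha$ makes $\gamma<1$.

Each transition uses one oracle sample $(x,y)$ and has one of five types. All densities below are relative to the uniform law, and table entries are drawn independently given the bits.
\begin{itemize}
\item \emph{Move $X$} (probability $p$). Draw $X$ uniformly, and draw each $Y_k$ with density $1+y_k\cos Y_k$. Set $X'_k=X_k-\alpha x_k\operatorname{sign}(\sin X_k)$, where $\operatorname{sign}(0)=1$. Set $Y'=Y$ and $r=0$.
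\item \emph{Reward $X$} (probability $p$). Draw a fair sign $e$. Draw each $X_k$ with density $1+ex_kw(X_k)$, and each $Y_k$ with density $1+y_k\cos Y_k$. Set $s'=s$ and $r=-e\gamma\sin\alpha$.
\item \emph{Move $Y$} and \emph{Reward $Y$} (probability $p$ each). These are the same with the two sides exchanged.
\item \emph{Idle} (probability $1-4p$). Draw $s$ uniformly, and set $s'=s$ and $r=0$.
\end{itemize}
In Move $X$, the joint density of $(s,x)$ is $1+\rho x_i\cos Y_j$. In Reward $X$, the joint density of $(s,e)$ is $1+\rho e\,w(X_i)\cos Y_j$. So $s$ is uniform under every type.

A move driven by independent fair bits preserves the uniform law, and the density of $(s,x)$ is at most $2$. After a move, the law of $s'$ is therefore at most $2\mu$. Hence $\mu P\le(1+2p)\mu\le C\mu$.

Define
\[
v=\cos X_i+\cos Y_j,\qquad W=w(X_i)\cos Y_j+w(Y_j)\cos X_i .
\]
In Move $X$ we have $\cos X_i'=\cos\alpha\cos X_i+x_i\sin\alpha\,|\sin X_i|$ and $\E[x_i|s]=\rho\cos Y_j$. Averaging over the types gives
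\[
Pv=\gamma^{-1}v+p\rho\sin\alpha\cdot W,\qquad R=-\gamma p\rho\sin\alpha\cdot W .
\]
Thus $v=R+\gamma Pv$, so $V=v$. An output with error at most $1/4$ satisfies $\|\hat\theta-\theta^*\|_2\le\sqrt2/4<1/2$, and so it reveals $i$ and $j$.
\end{proof}

In particular, fix any $C>1$. Suppose that for some $a<2\omega/3$, sparse evaluation can be solved in time $O(d^a)$ for every fixed discount. Then the light bulb problem can be solved with exponent $a$ for every constant correlation, which improves on \cite{kkk}.

\section{Conclusions}

Under Assumptions 1--3 and with fixed parameters, $O(\log d)$ off-policy transitions always suffice to learn a sparse value function, and the computation is always subquadratic. Near-linear time is possible exactly up to the threshold $\gamma^2C=1$, provided that the light bulb hypothesis holds. Beyond the threshold, the obstacle is the search for a correlated pair of features. It does not arise when only the return is wanted.

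Several questions remain. The upper bound uses worst-case correlation search and the lower bound uses the average-case problem, so we have not proved the two to be equivalent. We do not know whether the exponent tends to $1$ as $\gamma^2C$ decreases to $1$. Finally, BO-TD is not a practical algorithm as it stands. It relies on fast matrix multiplication, and the degree of its dependence on $B/\varepsilon$ grows with the horizon. Exponential dependence on the horizon is known to be necessary under related coverage conditions \cite{jia}, but we have not optimized this degree.

\end{document}
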